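# Sharp error analysis of single-run learning for linear quadratic mean-field control in continuous time with common noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted linear quadratic (LQ) mean-field control (MFC) with unknown drift coefficients and no simulator. A planner controls one population of $N$ agents, once, observes it with time step $h$, and pays for every experiment. The agents share an observed common noise with volatility $\gamma_0$ and a hidden common noise of intensity $\sigma\le1$. We assume known positive definite costs, additive noise with a nondegenerate idiosyncratic part, state dimension $d\ge2$, and an initial law with nonzero mean, nonsingular covariance and all moments. We prove that, on a small neighbourhood of every stabilizable model and for small $h$, the minimax regret has the exact order
$$h+\Big(\frac1N+\sigma^2+|\gamma_0|^2h^2\Big)^{1/\kappa}.$$
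The integer $\kappa\in[2,2d-1]$ is an explicit index of Kalman type. For generic models with a fixed number of inputs and observed noises, it grows linearly with $d$. One algorithm attains the rate on any compact class of stabilizable models, without being given $\kappa$ or a stabilizing policy.

**Key words:** Mean-field control; reinforcement learning; linear-quadratic; common noise; minimax regret; time discretization.

## 1 Introduction

Convergence results in reinforcement learning (RL) often rely on a simulator. The learner may restart the system at will and is judged only on its final policy. Mean-field control concerns large cooperative populations, such as consumers on a power grid or banks in a financial system, and these can seldom be restarted. However, a large population produces a great deal of data in a short time. One may therefore hope that its size can replace the simulator.

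Frikha, Pham and Song [8] analyse policy gradient for discounted LQ MFC in continuous time with common noise, using a population simulator. In their analysis the particle error on the cost is of order $1/N$ and the time discretization error is of order $h$. They assume that the matrix
$$\hat M=\mathbb E[X_0]\mathbb E[X_0]^\top+\beta^{-1}\gamma_0\gamma_0^\top$$
is positive definite, and point out that this needs at least $d-1$ common noises.

We keep their dynamics and criterion, and remove both the simulator and the assumption on $\hat M$. We ask how close to the optimal discounted cost a planner can come when the model must be learned during the one run on which it is judged.

**Our main contributions.** Put $\eta=N^{-1}+\sigma^2+|\gamma_0|^2h^2$. The following results hold under Assumption 2.1 and for small $h$.

- We attach an index $\kappa$ to every stabilizable model. On any neighbourhood of the model, every strategy has worst-case regret at least $c(h+\eta^{1/\kappa})$, even if only the interaction matrix is unknown (Theorem 3.1).
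- We give an algorithm with regret at most $C(h+\eta^{1/\kappa})$, with no logarithmic loss (Theorem 4.1). It is given a compact class of stabilizable models and adapts to the index of the true one.

Near a given model, a small regret $\varepsilon$ is therefore attainable if and only if, up to constants,
$$N\ge\varepsilon^{-\kappa},\qquad \sigma\le\varepsilon^{\kappa/2},\qquad h\le\begin{cases}\varepsilon^{\kappa/2}&\text{if }\gamma_0\ne0,\\ \varepsilon&\text{if }\gamma_0=0.\end{cases}$$

This has three consequences. First, the assumption $\hat M>0$ of [8] is equivalent to $\kappa=2$, so it is exactly the condition for the rate $N^{-1/2}$. Without observed common noise, a generic model with $m$ inputs has $\kappa=1+2\lceil(d-1)/(m+1)\rceil$. A parametric LQ problem thus suffers from a curse of dimensionality.

Second, observed common noise can lower $\kappa$, whereas hidden common noise of fixed size keeps the minimax regret away from zero for all $N$.

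Third, the motion of an observed common noise between sampling times acts as hidden noise of size $h$. It costs $h^{2/\kappa}$ rather than $h$.

**Related works.** Policy gradient for LQ MFC with a simulator is studied in [3, 8]. For recent work on continuous-time mean-field RL, see [2] on discretely sampled data and [14] on common noise. Common noise is used for exploration in mean-field games in [5].

For learning along one trajectory, Gagrani et al. [9] obtain Bayesian regret $\tilde O(\sqrt T)$ over a long horizon $T$ for LQ mean-field teams. Their bound does not vanish as $N\to\infty$. Sharp long-horizon rates for a single system are in [13, 16], and sharp laws for an episodic continuous-time problem are in [10]. These results do not describe the initial learning phase, which determines the regret here.

Closer in spirit is the agnostic control of Carruth, Eggl, Fefferman and Rowley [4]. They treat one run of a scalar system at a fixed noise level, and list several dimensions as an open direction. Tsiamis et al. [17] show that underactuation can make learning exponentially expensive in the controllability index for worst-case systems. In our problem the index enters the exponent of the rate, and does so for generic systems.

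Several of our tools are classical. The small-time scaling of Kalman subspaces appears in Seidman [15]. The lower bound uses Le Cam's method and, as in [16], the fact that small regret limits exploration. The Cayley–Hamilton argument for excitation follows an idea found in [11, 18], and the switching supervisor follows Fu and Barmish [7].

**Outline.** Section 2 formulates the problem and states the minimax rate. Section 3 gives the lower bound, Section 4 the algorithm, and Section 5 examples. The remaining proofs are in the Appendix.

**Notations.**

- $|\cdot|$ is the Euclidean or Frobenius norm. For $\mathbf x=(x^i)_{i\le N}$, we set $|\mathbf x|_N^2=N^{-1}\sum_i|x^i|^2$.
- The constants $c,C>0$ may change from line to line. They may depend on the dimensions, on the data in Assumption 2.1, on $\gamma_0$ and on the sets of models considered. They never depend on $N,\sigma,h$.

## 2 Problem formulation

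### 2.1 Setup and preliminaries

The states $X^i_t\in\mathbb R^d$ and actions $\alpha^i_t\in\mathbb R^m$ of the agents $i=1,\dots,N$ satisfy
$$dX^i_t=(BX^i_t+\bar BZ_t+D\alpha^i_t)\,dt+\gamma\,dW^i_t+\gamma_0\,dW^0_t+\sigma\gamma_1\,d\widetilde W_t,\qquad Z_t=\frac1N\sum_iX^i_t.$$
The Brownian motions are independent of each other and of the initial states. The process $W^0$, of dimension $d_0$, is the observed common noise, and $\widetilde W$ is the hidden one. We take $\sigma\in[0,1]$ and allow $\gamma_0=0$. With $Y^i=X^i-Z$, the cost is
$$J(\alpha)=\mathbb E\int_0^\infty e^{-\beta t}\Big[Z_t^\top\hat QZ_t+\frac1N\sum_i\big(Y_t^{i\top}QY^i_t+\alpha_t^{i\top}R\alpha^i_t\big)\Big]dt.$$
The following assumption is in force throughout.

**Assumption 2.1.** We have $d\ge2$, $\beta>0$ and $Q,\hat Q,R>0$. The matrix $\gamma$ is invertible and $\gamma_1\neq0$. The $X_0^i$ are i.i.d. with finite moments of all orders, mean $z_0\ne0$ and positive definite covariance.

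Put $A=B+\bar B$, $u=N^{-1}\sum_i\alpha^i$ and $\bar W=N^{-1}\sum_iW^i$. Then
$$\begin{aligned}dZ_t&=(AZ_t+Du_t)\,dt+\gamma_0\,dW^0_t+\gamma\,d\bar W_t+\sigma\gamma_1\,d\widetilde W_t,\\ dY^i_t&=(BY^i_t+D(\alpha^i_t-u_t))\,dt+\gamma\,d(W^i-\bar W)_t.\end{aligned}\tag{2.1}$$
The noises in the two lines are independent.

A *model* is a triple $\vartheta=(B,A,D)$. Let $\mathcal M$ be the open set of models for which $(B-\frac\beta2I,D)$ and $(A-\frac\beta2I,D)$ are stabilizable. On $\mathcal M$, the Riccati equations
$$\begin{aligned}-\beta K+KB+B^\top K+Q-KDR^{-1}D^\top K&=0,\\ -\beta\Lambda+\Lambda A+A^\top\Lambda+\hat Q-\Lambda DR^{-1}D^\top\Lambda&=0\end{aligned}\tag{2.2}$$
have unique positive definite solutions [12]. The gains
$$\theta(B,D)=-R^{-1}D^\top K,\qquad\zeta(A,D)=-R^{-1}D^\top\Lambda$$
place the spectra of $B+D\theta$ and $A+D\zeta$ in $\{\operatorname{Re}\lambda<\beta/2\}$. They are real analytic in the model, by the implicit function theorem [6].

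Write $\theta^*,\zeta^*$ for the gains of the true model. Completing the square as in [1] gives, for every adapted control of finite cost,
$$\operatorname{Reg}(\alpha;\vartheta):=J(\alpha)-\inf J=\mathbb E\int_0^\infty e^{-\beta t}\Big[|u_t-\zeta^*Z_t|_R^2+\frac1N\sum_i|\alpha^i_t-u_t-\theta^*Y^i_t|_R^2\Big]dt,\tag{2.3}$$
where $|x|_R^2=x^\top Rx$. The boundary term vanishes along a sequence of times because $Q,\hat Q>0$.

**Remark 2.1.** In the exploratory formulation of [8], the dynamics depend only on the mean of a randomized action. For a given mean, the entropy-regularized cost is minimized by the Gaussian law with the known covariance $\frac\lambda2R^{-1}$, where $\lambda$ is the temperature. The minimax regret is therefore the same in that formulation.

### 2.2 Learning in a single run

An *$h$-strategy* chooses locally square integrable actions on $[lh,(l+1)h)$ as a measurable function of time, of the samples $(\mathbf X_{jh},W^0_{jh})_{j\le l}$ and of an independent random seed. It may use all the data of the problem except $\vartheta$. For $\mathcal K\subset\mathcal M$, define
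$$\mathcal R_{N,\sigma,h}(\mathcal K)=\inf_{h\text{-strategies }\alpha}\ \sup_{\vartheta\in\mathcal K}\operatorname{Reg}(\alpha;\vartheta).$$

**Definition 2.1.** For $i\ge0$, give the *weights* $2i+1$, $2i+2$ and $2i+3$ to the columns of $A^iz_0$, $A^i\gamma_0$ and $A^iD$ respectively. Let $V_j(\vartheta)$ be the span of the columns of weight at most $j$. The *index* of $\vartheta$ is
$$\kappa(\vartheta)=\min_{j\ge1}\big\{j+2\big(d-\dim V_j(\vartheta)\big)\big\}.$$

The intuition is as follows. In time $t$, and with regret of order $t$, the mean moves by about $t^{(j-1)/2}$ in a direction of weight $j$. This yields information of order $t^j/\eta$ about the action of $A$ on that direction.

**Lemma 2.1.** *(i) The index is upper semicontinuous and $2\le\kappa\le2d-1$. Moreover $\kappa=2$ if and only if $\hat M>0$.*

*(ii) If $V_j=V_{j+2}$, then $V_i=V_j$ for all $i\ge j$. If $V_j=\mathbb R^d$ for some $j$, then $\kappa$ is the smallest such $j$.*

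*Proof.* Ranks are lower semicontinuous, $\dim V_1=1<d$, and $V_2$ is the range of $\hat M$. This gives (i). If $V_j=V_{j+2}$, then $V_j$ contains $V_3$ and is invariant under $A$, so it contains every $V_i$. Hence the dimension grows at least once in every two steps until it reaches its final value. This gives (ii). ∎

Our main result follows from Theorems 3.1 and 4.1 below.

**Theorem 2.1 (Minimax regret).** *Let $\mathcal K\subset\mathcal M$ be compact. Suppose that the maximum $\kappa$ of the index on $\mathcal K$ is attained at an interior point. There are $c,C,h_0>0$ such that, for all $N\ge1$, $\sigma\in[0,1]$ and $h\in(0,h_0]$,*
$$c\,(h+\eta^{1/\kappa})\le\mathcal R_{N,\sigma,h}(\mathcal K)\le C\,(h+\eta^{1/\kappa}),\qquad\eta=\frac1N+\sigma^2+|\gamma_0|^2h^2.$$
*In particular, for every $\vartheta\in\mathcal M$, this holds with $\kappa=\kappa(\vartheta)$ on every sufficiently small closed ball around $\vartheta$.*

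## 3 Minimax lower bound

### 3.1 Two models that are hard to distinguish

Put $\eta_0=N^{-1}+\sigma^2$. We perturb the drift of the mean in a direction $b(A)$ that is masked by unobserved noise of variance $\eta_*$. There are two cases.

- **Case I.** $b(A)$ is a fixed nonzero column of $\gamma_1$, and $\eta_*=\eta_0$.
- **Case II** (for $\gamma_0\ne0$ and $\kappa\ge3$). $b(A)=Ag$, where $g$ is a fixed nonzero column of $\gamma_0$, and $\eta_*=h^2$.

The next result holds near every model, with no genericity assumption.

**Proposition 3.1.** *Let $\mathcal O\subset\mathcal M$ be a neighbourhood of a model $(B,A^\circ,D^\circ)$ of index $\kappa$. In either case, there are $w\in\mathbb R^d$ and two models*
$$\vartheta^0=(B,A,D),\qquad\vartheta^1=(B,A+bw^\top,D),\qquad b=b(A),$$
*in $\mathcal O$ such that $w\perp V_{\kappa-1}(\vartheta^1)$ and their optimal gains satisfy $\zeta^0z_0\ne\zeta^1z_0$.*

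*Proof.* See Appendix A.1.

**Lemma 3.1.** *Under $\vartheta^0$, let $\Sigma>0$ be the covariance of $Z_{(l+1)h}$ given the seed, the samples up to time $lh$ and the increment $W^0_{(l+1)h}-W^0_{lh}$. For $h\le1$ and $f\in L^2(0,h)$,*
$$\Big|\Sigma^{-1/2}\int_0^he^{A(h-s)}b\,f(s)\,ds\Big|^2\le\frac C{\eta_*}\int_0^hf(s)^2ds.$$

*Proof.* See Appendix A.2.

### 3.2 The lower bound

**Theorem 3.1.** *Let $\mathcal O\subset\mathcal M$ be any neighbourhood of a model of index $\kappa$. There is $c>0$ such that*
$$\mathcal R_{N,\sigma,h}(\mathcal O)\ge c\,(h+\eta^{1/\kappa})$$
*for all $N\ge1$, $\sigma\in[0,1]$ and $h\in(0,1]$. The bound remains true if $B$ and $D$ are revealed to the planner.*

*Proof.* It suffices to prove the bound $c\max(h,\eta_*^{1/\kappa})$ in Case I, and in Case II when $h^2\ge\eta_0$. Indeed, if $\gamma_0=0$, $\kappa=2$ or $h^2<\eta_0$, Case I already gives the claim. In both situations $\eta_*\ge\eta_0$.

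Take the two models of Proposition 3.1. Set $t=\epsilon\max(h,\eta_*^{1/\kappa})$, where $\epsilon\in(0,1/2)$ is a small constant. Fix a strategy, with regrets $\operatorname{Reg}^0$ and $\operatorname{Reg}^1$. We may assume that both are at most $t$.

*Step 1: small regret limits exploration.* By (2.3),
$$\mathbb E^i\int_0^t|u_s-\zeta^iZ_s|^2ds\le C\operatorname{Reg}^i\le Ct,\qquad i=0,1.$$
Then (2.1) and Gronwall's lemma give $\mathbb E^i\int_0^t|u_s|^2ds\le Ct$ and $\mathbb E^i|Z_s-Z_0|^2\le Ct$ for $s\le t$. Hence $\bar u=t^{-1}\int_0^tu_s\,ds$ satisfies
$$\mathbb E^i|\bar u-\zeta^iZ_0|^2\le C\big(\operatorname{Reg}^i/t+t\big).\tag{3.1}$$

Let $A^1=A+bw^\top$. Since $w\perp V_{\kappa-1}(\vartheta^1)$, the exponential series gives, for $s\le t$,
$$|w^\top e^{A^1s}z_0|^2\le Ct^{\kappa-1},\qquad|w^\top e^{A^1s}\gamma_0|^2\le Ct^{\kappa-2},\qquad|w^\top e^{A^1s}D|^2\le Ct^{\kappa-3}.$$
By variation of constants, the Cauchy–Schwarz inequality and Itô's isometry,
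$$\mathbb E^1|w^\top Z_s|^2\le C(t^{\kappa-1}+\eta_0),\qquad s\le t.\tag{3.2}$$
The same expression bounds, deterministically, the conditional variance of $w^\top Z_s$ given the seed and the past at the preceding sampling time.

*Step 2: the samples carry little information.* Let $\mathbb P^i_t$ be the law of the seed and of the samples up to time $t$. If $t<h$, then $\mathbb P_t^0=\mathbb P_t^1$. Otherwise $h\le t=\epsilon\eta_*^{1/\kappa}$.

Consider one sampling interval inside $[0,t]$, shifted to $[0,h]$. Condition on the seed, the past samples and the increment of $W^0$. The new deviations $Y^i_h$ have the same law in both models and are independent of $Z_h$.

Drive the two means $Z^0,Z^1$ by the same noise from the same starting point. Then $(Z_h^0,Z_h^1)$ is conditionally Gaussian, and
$$\mathsf r:=\Sigma^{-1/2}(Z^1_h-Z^0_h)=\Sigma^{-1/2}\int_0^he^{A(h-s)}b\,w^\top Z^1_s\,ds.$$
Gaussian conditioning reduces variances. Lemma 3.1 and Step 1 therefore give
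$$\operatorname{tr}\operatorname{Cov}(\mathsf r)\le C(t^\kappa/\eta_*+t)\le C\epsilon\le\tfrac14.$$

Let $\lambda_j^2$ and $x_j$ be the eigenvalues and orthonormal eigenvectors of the covariance of $\Sigma^{-1/2}Z_h^1$. The triangle inequality in $L^2$ gives $|\lambda_j-1|^2\le\operatorname{Var}(x_j^\top\mathsf r)\le1/4$. The conditional relative entropy of $Z_h^1$ with respect to $Z_h^0$ is thus
$$\tfrac12|\mathbb E\mathsf r|^2+\tfrac12\sum_j(\lambda_j^2-1-2\log\lambda_j)\le C\,\mathbb E|\mathsf r|^2.$$
The chain rule, Lemma 3.1 and (3.2) now yield
$$\operatorname{KL}(\mathbb P^1_t\,|\,\mathbb P^0_t)\le\frac C{\eta_*}\,\mathbb E^1\int_0^t|w^\top Z_s|^2ds\le C\epsilon.$$

*Step 3: testing.* Let $\upsilon=|(\zeta^1-\zeta^0)z_0|>0$. By the Paley–Zygmund inequality, $|(\zeta^1-\zeta^0)Z_0|\ge\upsilon/2$ with probability at least some $p_0>0$ independent of $N$.

The pair $(\bar u,Z_0)$ is a function of the seed and of the samples up to time $t$. For small $\epsilon$, Pinsker's inequality gives
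$$\sum_{i=0,1}\mathbb P^i\big(|\bar u-\zeta^iZ_0|\ge\upsilon/4\big)\ge p_0-C\sqrt\epsilon\ge p_0/2.$$
Compare this with (3.1) and recall that $t\le2\epsilon$. After decreasing $\epsilon$ once more, we get $\max_i\operatorname{Reg}^i\ge ct$. ∎

## 4 A rate-optimal learning algorithm

### 4.1 Notations

Let $\mathcal K\subset\mathcal M$ be compact, and fix a compact neighbourhood $\mathcal K^+\subset\mathcal M$ of it. The algorithm holds its actions constant between sampling times. Put
$$I_h(A)=\frac1h\int_0^he^{As}ds,\qquad A_h=I_h(A)A,\qquad D_h=I_h(A)D.$$
For $s\in h\mathbb N$, equation (2.1) becomes
$$Z_{s+h}=Z_s+h(A_hZ_s+D_hu_s)+\gamma_0(W^0_{s+h}-W^0_s)+\epsilon_s,\tag{4.1}$$
where
$$\epsilon_s=\int_s^{s+h}\big(e^{A(s+h-r)}-I\big)\gamma_0\,dW^0_r+\int_s^{s+h}e^{A(s+h-r)}\big(\gamma\,d\bar W_r+\sigma\gamma_1\,d\widetilde W_r\big).$$
The $\epsilon_s$ are i.i.d. centred Gaussian vectors with $\mathbb E|\epsilon_s|^2\le Ch\eta$. The model $(B,A_h,D_h)$ is within $Ch$ of $\vartheta$, so it lies in $\mathcal K^+$ for small $h$.

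**Time scales.** All gains used below are optimal gains of models in $\mathcal K^+$, so they are bounded. Let $C_F$ bound $|A'|+|D'||\zeta|$ over such models and gains. Fix a multiple $L$ of $d+1$ with
$$L\ge15C_F,\qquad\frac L{d+1}\ge(d+1)(m+d_0+2d)+32.$$
We assume $Lh\le1$ and $|\gamma_0|h\le1$. Let $t_0$ be the smallest multiple of $Lh$ with $t_0\ge\sqrt\eta$, and let $t_n=2^nt_0$.

Let $n_*$ be the first $n\ge1$ such that $t_n\ge1$ if $\hat M$ is singular, or such that $t_n\ge\eta^{1/4}$ if $\hat M>0$. Put $T=t_{n_*}$. Then $t_0\le\sqrt\eta+Lh$, and $t_n\le3$ for $n<n_*$.

**Safe gains.** Under the sampled feedback $\theta Y^i+\zeta Z$, one step multiplies the deviations by $I+hF_Y$ and the mean by $I+hF_Z$, where
$$F_Y=I_h(B)(B+D\theta),\qquad F_Z=A_h+D_h\zeta.$$
Choose $c_0\in(0,\beta/8)$ such that all optimal closed-loop matrices over $\mathcal K^+$ have spectrum in $\{\operatorname{Re}\lambda\le\beta/2-4c_0\}$. Call $(\theta,\zeta)$ *safe* if $F_Y$ and $F_Z$ have spectrum in $\{\operatorname{Re}\lambda\le\beta/2-3c_0\}$.

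For safe gains, small $h$, $F\in\{F_Y,F_Z\}$ and $s\in h\mathbb N$, Lemma B.1 gives
$$(I+hF)^{s/h}=\sum_{j<d}p_j(s)F^j,\qquad\max_j|p_j(s)|+|(I+hF)^{s/h}|\le C_0e^{(\beta/2-2c_0)s}.\tag{4.2}$$
Here we use $|1+hx|^{s/h}\le\exp\big(s\operatorname{Re}x+sh|x|^2/2\big)$ on a rectangle with right edge $\beta/2-5c_0/2$.

By compactness there is a finite list $\mathcal L$ of pairs of gains that contains a safe pair for each $\vartheta\in\mathcal K$ and each small $h$.

### 4.2 The algorithm

The algorithm learns $B$ and $D$ by comparing agents. It then learns the dynamics of the mean, exploring with an amplitude equal to an error bound computed from the data. All the vectors $\xi$ below are independent with law $\mathcal N(0,I_m)$, and minimizers are chosen measurably.

**Algorithm 1.**

**Phase 1.** On $[0,t_0)$, agent $i$ plays $\xi^i$. Let $\psi^i=(Y_0^i,\ \xi^i-N^{-1}\sum_j\xi^j)\in\mathbb R^{d+m}$ and
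$$S=\frac1N\sum_i\psi^i\psi^{i\top},\qquad P=\frac1{Nt_0}\sum_i(X^i_{t_0}-X^i_0)\psi^{i\top}.$$
Let $(\tilde B,\tilde A,\tilde D)$ minimize $|P-[B',D']S|$ over $\mathcal K$. Set $\tilde\theta=\theta(\tilde B,\tilde D)$ and $(A_{[0]},D_{[0]})=(\tilde A,\tilde D)$. Set $a_0=1$ if $\hat M$ is singular and $a_0=0$ otherwise.

**Phase 2.** For $n=0,\dots,n_*-1$, cut the epoch $[t_n,2t_n)$ into $L$ blocks of length $\delta=t_n/L$, numbered $l=0,\dots,L-1$.

1. At the sampling times of block $l$, play
$$\alpha^i_s=\tilde\theta Y^i_s+\zeta_nZ_s+a_n\xi_{n,l},\qquad\zeta_n=\zeta(A_{[n]},D_{[n]}).$$
2. Let $\bar Z_l,\bar u_l$ be the averages of $Z,u$ over these times. Let $y_l$ be the increment of $Z-\gamma_0W^0$ over the block, divided by $\delta$. Let $(\hat A,\hat D)$ minimize over $\mathcal K^+$ the criterion
$$\sum_l|y_l-A'\bar Z_l-D'\bar u_l|^2+\frac\eta{t_nt_0}|D'-\tilde D|^2.\tag{4.3}$$
3. If $\hat M>0$, set $a_{n+1}=0$ and $(A_{[n+1]},D_{[n+1]})=(\hat A,\hat D)$.
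4. If $\hat M$ is singular, let $s_1\ge\dots\ge s_d$ be the singular values of $\mathbf Z=[\bar Z_0,\dots,\bar Z_{L-1}]$. Set
$$g_n=\max_{1\le r\le d}t_n^{\,d-r+1/2}\min(s_r,a_n),\qquad\rho_n=\min(1,\sqrt\eta/g_n),\qquad a_{n+1}=\min(\rho_n,2a_n).$$
Take $(A_{[n+1]},D_{[n+1]})=(\hat A,\hat D)$ if $\rho_n\le2a_n$, and keep the previous estimate otherwise.

**Phase 3.** From time $T$ on, use sampled feedback in stages $k=0,1,\dots$. Stage $0$ uses the learned gains $(\tilde\theta,\zeta_{n_*})$. The later stages cycle through $\mathcal L$. Put $v_s=e^{-(\beta/2-c_0)s}|\mathbf X_s|_N$. If stage $k$ starts at time $T_k$, it ends at the first later sampling time at which
$$v_s>C_0v_{T_k}+2^kt_0^{-1/2}.$$

**Theorem 4.1.** *Let $\mathcal K'\subset\mathcal K\subset\mathcal M$ be compact, and let $\kappa$ be the largest index on $\mathcal K'$. There are $C,h_0>0$ such that Algorithm 1, which does not depend on $\mathcal K'$, satisfies*
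$$\sup_{\vartheta\in\mathcal K'}\operatorname{Reg}(\alpha;\vartheta)\le C\,(h+\eta^{1/\kappa})$$
*for all $N\ge1$, $\sigma\in[0,1]$ and $h\in(0,h_0]$.*

*Proof.* See Appendix C.

**Remark 4.1.** The theorem is statistical. We do not bound the cost of minimizing over $\mathcal K^+$, the length of $\mathcal L$, or the dependence of $C$ on the dimension.

## 5 Examples

**Generic models.** Let $r=\operatorname{rank}\hat M$. For $(A,D)$ outside a proper algebraic set,
$$\kappa=\min\Big\{1+2\Big\lceil\frac{d-1}{r+m}\Big\rceil,\ 2+2\Big\lceil\frac{d-r}{r+m}\Big\rceil\Big\}.$$
To see this, keep $r-1$ columns of $\gamma_0$ that complete $z_0$ to a basis of $V_2$. Then $V_{2i+1}$ is spanned by $1+i(r+m)$ columns, and $V_{2i+2}$ by $r+i(r+m)$ columns.

Order these columns by weight. One can define $A$ and $D$ so that the first $d$ of them form any prescribed basis extending that of $V_2$. Their determinant is thus a nonzero polynomial in $(A,D)$, and Lemma 2.1(ii) gives the formula.

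For $d=10$ and $m=1$ we obtain:

| $\operatorname{rank}\hat M$ | 1 | 2 | 5 | 8 | 10 |
|---|---|---|---|---|---|
| Regret due to $N$ | $N^{-1/11}$ | $N^{-1/7}$ | $N^{-1/4}$ | $N^{-1/3}$ | $N^{-1/2}$ |

**The largest index.** Take $\gamma_0=0$, $m=1$, $z_0=D=e_1$ and the chain of integrators $Ae_i=e_{i+1}$ for $i<d$. Then $\kappa=2d-1$.

**Observing the states only.** If the common noise of [8] is nonzero and not observed, it is described here by $\gamma_0=0$ and $\sigma=1$. The minimax regret on any open set of models is then bounded below uniformly in $N$ and $h$.

## Appendix A. Proofs of the results for the lower bound

### A.1 Proof of Proposition 3.1

*Step 1: an adapted basis.* Let $V_j$ be the spaces of $(A^\circ,D^\circ)$, and let $r$ be the dimension of their union $V_\infty$. Choose a basis $e_1=z_0,e_2,\dots,e_r$ of $V_\infty$ adapted to this flag. Let $k_i$ be the first $j$ with $e_i\in V_j$. By Lemma 2.1(ii), $k_i\le k_{i+1}\le k_i+2$.

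Put the map induced by $A^\circ$ on $\mathbb R^d/V_\infty$ in Hessenberg form. This completes the basis so that $A^\circ e_i\in\operatorname{span}(e_1,\dots,e_{i+1})$ for $r<i<d$. For $i>r$, set $k_i=k_r+2(i-r)$. Definition 2.1 gives $k_d\ge\kappa$.

Let $U_j=\operatorname{span}\{e_i:k_i\le j\}$ and consider the linear space
$$\mathcal P=\{(A,D):AU_j\subset U_{j+2}\text{ for all }j,\ \operatorname{Im}D\subset U_3\}.$$
It contains $(A^\circ,D^\circ)$ and $(I,0)$. Every pair in $\mathcal P$ satisfies $V_j(A,D)\subset U_j$ for all $j$.

Define $w$ by $w^\top e_i=\mathbf 1_{i=d}$. Then $w\perp U_{\kappa-1}$, and $(bw^\top,0)\in\mathcal P$ for every vector $b$.

*Step 2: analytic continuation.* Let $\mathcal P_s$ be the relatively open set of pairs in $\mathcal P$ for which $(A-\frac\beta2I,D)$ is stabilizable. It is connected. Indeed, the path $(A-sI,D)$, $s\ge0$, stays in $\mathcal P_s$ and enters its convex subset $\{A+A^\top<0\}$. The function
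$$\Theta(A,D)=\frac d{ds}\Big|_{s=0}\zeta\big(A+s\,b(A)w^\top,D\big)z_0$$
is analytic on $\mathcal P_s$.

If $\Theta\not\equiv0$, then $\Theta\ne0$ at pairs arbitrarily close to $(A^\circ,D^\circ)$. Such a pair, with $w$ replaced by a small multiple of itself, proves the proposition.

*Step 3: $\Theta\not\equiv0$.* Let $\mathsf S$ be the shift $e_i\mapsto e_{i+1}$, $e_d\mapsto0$. Let $\mathsf e$ be a unit vector of $\mathbb R^m$. Set
$$D=z_0\mathsf e^\top,\qquad b=b(I+\mathsf S)=\sum_ib_ie_i\ne0,\qquad A_s=I+\mathsf S+s\,bw^\top.$$
For every $s\in\mathbb R$, the pair $(A_s,D)$ belongs to $\mathcal P$ and is controllable. Also $b(A_s)=b$. In Case II this holds because $g\in U_2$ and $\kappa\ge3$, so that $w^\top g=0$.

The characteristic polynomial of $A_s-I$ is $\lambda^d-s\sum_ib_i\lambda^{i-1}$. Hence every large real $\lambda$ is an eigenvalue of some $A_s$. If $x$ is a corresponding eigenvector, (2.2) gives
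$$(2\lambda-\beta)\,x^\top\Lambda x\le(\mathsf e^\top R^{-1}\mathsf e)(z_0^\top\Lambda x)^2\le(\mathsf e^\top R^{-1}\mathsf e)(z_0^\top\Lambda z_0)(x^\top\Lambda x).$$
So $\zeta(A_s,D)z_0=-(z_0^\top\Lambda z_0)R^{-1}\mathsf e$ is unbounded in $s$. Its derivative is $\Theta(A_s,D)$, which therefore does not vanish identically. ∎

### A.2 Proof of Lemma 3.1

Let $\Gamma=N^{-1}\gamma\gamma^\top+\sigma^2\gamma_1\gamma_1^\top$. For $x\in\mathbb R^d$,
$$x^\top\Sigma x=\int_0^hx^\top e^{As}\Gamma e^{A^\top s}x\,ds+\int_0^h\big|x^\top(e^{As}-I_h(A))\gamma_0\big|^2ds.$$
By the Cauchy–Schwarz inequality, it suffices to prove
$$x^\top\Sigma x\ge c\,\eta_*\int_0^h(x^\top e^{As}b)^2ds.$$
In Case I this follows from $\Gamma\ge c\,\eta_0bb^\top$.

In Case II, let $\psi(s)=x^\top(e^{Ahs}-I_h(A))g$ on $[0,1]$. Then $\psi'(s)=h\,x^\top e^{Ahs}b$. Moreover $\psi$ solves $\chi_h(\partial)\psi'=0$, where $\chi_h$ is the characteristic polynomial of $hA$.

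For nonzero solutions of this equation of order $d+1$, the ratio $\|\psi'\|_{L^2}/\|\psi\|_{L^2}$ is continuous in $h\in[0,1]$ and in the normalized initial data. By compactness it is bounded, which is the required inequality. ∎

## Appendix B. Auxiliary algebraic results

In this appendix the matrices $G,F,A,D,\zeta$ range over bounded sets. The letter $H$ denotes an arbitrary matrix with $d$ columns.

**Lemma B.1.** *Let $\mathcal D$ be a closed disc or rectangle of bounded size that contains the spectrum of $G\in\mathbb R^{d\times d}$ at distance at least $c$ from its boundary. If $f$ is holomorphic near $\mathcal D$, then*
$$f(G)=\sum_{j<d}p_jG^j,\qquad|p_j|\le C\sup_{\mathcal D}|f|.$$

*Proof.* Use Cauchy's formula with $(x-G)^{-1}=\operatorname{adj}(x-G)/\det(x-G)$. The adjugate is a polynomial in $G$ of degree less than $d$ with bounded coefficients. On $\partial\mathcal D$, the determinant has modulus at least $c^d$. ∎

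**Lemma B.2 (Extrapolation).** *If $\Pi$ is an orthogonal projection of rank $r$, then for $g\in\mathbb R^d$ and $n<d$,*
$$|HF^ng|\le C\Big(|g|\max_{i\le d-r}|HF^i\Pi|+\max_{i<d-r}|HF^ig|\Big).$$
*The last maximum is zero if $r=d$.*

*Proof.* Let $\Pi'=I-\Pi$. By induction on $k$,
$$F^k=\Pi'(F\Pi')^k+\sum_{i=0}^kF^i\Pi(F\Pi')^{k-i}.$$
Let $\chi$ be the characteristic polynomial of $\Pi'F\Pi'$ on the range of $\Pi'$. It has degree $d-r$. The Cayley–Hamilton theorem gives $\chi(F)=\sum_{i\le d-r}F^i\Pi L_i$ with bounded matrices $L_i$.

Now divide $x^n$ by $\chi$. The quotient and the remainder have bounded coefficients, and the remainder has degree less than $d-r$. ∎

For a pair $(A,D)$ and $0<t\le3$, define the seminorms
$$|H|_{t,z}=\max_{j<d}\big|H(tA)^j[z,\sqrt t\gamma_0,tD]\big|,\qquad\|H\|=|H|_{1,z_0}.$$
They satisfy $|H|_{t,z}\le C(1+|z|)|H|$ and $|H'H|_{t,z}\le|H'|\,|H|_{t,z}$.

Let $F=A+D\zeta$. Apply Cayley–Hamilton to the term $H\,tA$, and the inequality $|H\,tD|\le|H|_{t,z}$ to the term $H\,tD\zeta$. This gives
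$$|H\,tF|_{t,z}\le C(1+|z|)\,|H|_{t,z}.\tag{B.1}$$
The roles of $A$ and $F$ are symmetric. Replacing $A$ by $F$ in the definition therefore changes $|H|_{t,z}$ by a factor of at most $C(1+|z|)^d$. We call this *feedback invariance*.

The next lemma shows that $A$ only needs to be accurate in the seminorm $\|\cdot\|$. This is what allows uncontrollable models.

**Lemma B.3.** *Let $(A,D)$ and $(A',D')$ come from $\mathcal K^+$, and let $\|\cdot\|$ be the seminorm of $(A,D)$. Then*
$$\|\zeta(A',D')-\zeta(A,D)\|\le C\mathcal E,\qquad\mathcal E:=\|A'-A\|+|D'-D|.$$

*Proof.* Put $\Delta=A'-A$, $G=A+D\zeta-\frac\beta2I$ and $\Upsilon=DR^{-1}D^\top$. Use primes for the second pair. Subtracting the Riccati equations gives a Sylvester equation for $\Lambda'-\Lambda$, with solution
$$\Lambda'-\Lambda=\int_0^\infty e^{G'^\top s}\big(\Lambda'\Delta+\Delta^\top\Lambda-\Lambda'(\Upsilon'-\Upsilon)\Lambda\big)e^{Gs}ds.$$
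Both exponentials decay uniformly. Since $\zeta'-\zeta=-R^{-1}D^\top(\Lambda'-\Lambda)+O(|D'-D|)$, we obtain
$$\|\zeta'-\zeta\|\le C\mathcal E+C\int_0^\infty e^{-cs}\big(\|\Delta e^{Gs}\|+|\Delta e^{G's}D|\big)ds.$$

By (B.1), $\|HG\|\le C\|H\|$. Writing $G'=(A+D\zeta'-\frac\beta2I)+\Delta+(D'-D)\zeta'$ gives also
$$\|HG'\|\le C\|H\|+C|H|\mathcal E.$$
Hence $\|\Delta G^j\|+\|\Delta G'^j\|\le C\mathcal E$ for $j<d$. By Lemma B.1, $\|\Delta e^{Gs}\|+\|\Delta e^{G's}\|\le C\mathcal E$ for all $s\ge0$. We conclude using $|HD|\le\|H\|$. ∎

## Appendix C. Proof of Theorem 4.1

### C.1 Strategy of proof

We show that $\rho_n$ bounds the estimation error up to a random factor, and that $a_n\rho_n$ is at most of order $(\eta/t_n^\kappa)^{1/2}$. The regret per unit time then decays like $(\eta/t^\kappa)^{1/2}$, which is integrable for $\kappa\ge3$. The case $\kappa=2$ is treated separately. The supervisor of Phase 3 controls the cost on the rare event where learning fails.

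Fix $\vartheta\in\mathcal K'$. From now on the seminorms are those of the pair $(A_h,D_h)$. Let $\mathcal F_t$ be generated by the initial states, the noises up to time $t$ and the random draws made before $t$.

The letter $\Xi$ denotes a random variable, at least one, which may change from line to line. Each of its moments is bounded uniformly in $\vartheta,N,\sigma,h$ and in the time or epoch considered. In a statement about all matrices $H$, it does not depend on $H$.

The gains are bounded and $a_n\le1$. Gronwall's lemma therefore gives $|\mathbf X_s|_N+|\alpha_s|_N\le\Xi$ for $s\le T$.

### C.2 Analysis of Phase 1

We have $\sum_i\psi^i=0$ and
$$Y^i_{t_0}-Y^i_0=t_0\,I_{t_0}(B)[B,D]\psi^i+\int_0^{t_0}e^{B(t_0-s)}\gamma\,d(W^i-\bar W)_s.$$
The Brownian motions are independent of the $\psi^i$. Since $N^{-1}\le t_0^2$, it follows that
$$|P-[B,D]S|\le\Xi\big(t_0+(Nt_0)^{-1/2}\big)\le\Xi\sqrt{t_0}.$$
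By minimality, $|[\tilde B-B,\tilde D-D]S|\le\Xi\sqrt{t_0}$.

The matrix $S$ is within $\Xi N^{-1/2}$ of the invertible matrix $\operatorname{diag}(\operatorname{Var}X_0^1,I_m)$, and the estimates are bounded. The gains are Lipschitz on $\mathcal K^+$. Hence
$$|\tilde B-B|+|\tilde D-D_h|+|\tilde\theta-\theta^*|\le\Xi\sqrt{t_0}.\tag{C.1}$$

### C.3 Analysis of one epoch

Fix $n<n_*$. Write $t=t_n$, $a=a_n$, $\xi_l=\xi_{n,l}$ and $F=A_h+D_h\zeta_n$. Define
$$\langle H\rangle=\max_{j<d}\big|H(tF)^j[Z_t,\sqrt t\gamma_0,atD_h]\big|.$$

**Lemma C.1.** *For all matrices $H$, all sampling times $s\le T$, and all $i\le d$ and $l<L$,*
$$|HZ_s|\le\Xi\big(\|H\|+\sqrt\eta|H|\big),\tag{C.2}$$
$$a|H|_{t,z_0}+|H(tF)^i\bar Z_l|\le\Xi\big(\langle H\rangle+\sqrt\eta|H|\big).\tag{C.3}$$

*Proof.* We solve (4.1) in three ways: forward from time $0$, forward from time $t$ under the feedback $\zeta_n$, and backward from time $t$. Lemma B.1 expands the transition matrices in powers of $A_h$, $tF$ and $tA_h$ respectively, with bounded coefficients. For the backward solution, it is applied to $(1+hx/t)^{-k}$, $k\le t/h$, on the disc $|x|\le|tA_h|+1$, where $|hx/t|\le1/2$. We obtain
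$$\begin{aligned}Z_s&=\sum_{j<d}A_h^j[z_0,\gamma_0,D_h]\,x_j+\mathsf r,\\ \bar Z_l&=\sum_{j<d}(tF)^j[Z_t,\sqrt t\gamma_0,atD_h]\,x_j'+\mathsf r',\\ z_0&=\sum_{j<d}(tA_h)^j[Z_t,\sqrt t\gamma_0,tD_h]\,x_j''+\mathsf r''.\end{aligned}$$

The entries of $x_j,x_j',x_j''$ are of three kinds: bounded coefficients, normalized Gaussian sums, and weighted averages of the $u_s$ or the $\xi_l$. In the second line the coefficients are $\mathcal F_t$-measurable, so the sums are conditionally Gaussian. All the entries are thus bounded by $\Xi$.

The remainders collect the $\epsilon_s$ and $Z_0-z_0$, so they are bounded by $\Xi\sqrt\eta$.

The first line gives (C.2). The second line and Cayley–Hamilton bound the second term of (C.3). The third line gives $|H|_{t,z_0}\le\Xi(|H|_{t,Z_t}+\sqrt\eta|H|)$. Finally, $a|H|_{t,Z_t}\le\Xi\langle H\rangle$ by feedback invariance, since $a\le1$. ∎

**Lemma C.2 (Excitation).** *There is a random variable $\omega=\omega_n\ge1$ with $\mathbb E\omega^{16}\le C$ such that, for all matrices $H,H'$ of compatible sizes,*
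$$\langle H\rangle+a|H'|\le\Xi\,\omega\Big(\max_l|H\bar Z_l+aH'\xi_l|+\sqrt\eta|H|\Big).$$

*Proof.* Condition on $\mathcal F_t$. Let $Z^\circ$ solve the closed-loop version of (4.1) on the epoch, starting from $Z_t$, with the $\epsilon_s$ removed. Then $|\bar Z_l-\bar Z_l^\circ|\le\Xi\sqrt\eta$. It suffices to bound the left-hand side by $C\omega\max_l|o_l|$, where $o_l=H\bar Z_l^\circ+aH'\xi_l$.

*Step 1: a Gaussian recursion for the blocks.* Let $q=\delta/h$ and
$$\Phi=(I+hF)^q,\qquad\Psi=\frac1q\sum_{i<q}(I+hF)^i,\qquad\Psi'=\frac1{q^2}\sum_{j<i<q}(I+hF)^j.$$
Put $\mathsf z_l=Z^\circ_{t+l\delta}$. On block $l$, split $W^0$ into its increment $\sqrt\delta\,\mathsf w_l$ and an independent bridge.

The bridge contributes a centred Gaussian vector of dimension $2d$ to $(\mathsf z_{l+1},\bar Z^\circ_l)$. After enlarging the probability space if needed, this vector is a fixed linear image of a standard Gaussian vector $\mathsf b_l\in\mathbb R^{2d}$. The vectors $\mathsf g_l=(\xi_l,\mathsf w_l,\mathsf b_l)$ are i.i.d. standard Gaussian, and
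$$\mathsf z_{l+1}=\Phi\mathsf z_l+\mathsf G\mathsf g_l,\qquad o_l=H\Psi\mathsf z_l+\mu_0\mathsf g_l,$$
where
$$\mathsf G=[a\delta\Psi D_h,\ \sqrt\delta\,\Psi\gamma_0,\ *],\qquad\mu_0=[aH'+a\delta H\Psi'D_h,\ *,\ *].$$
The starred blocks will not matter. Put $\mu_i=H\Psi\Phi^{i-1}\mathsf G$ for $i\ge1$.

*Step 2: elimination of the state.* Let $\sum_{i=0}^d\chi_ix^i$ be the characteristic polynomial of $\Phi$. By Cayley–Hamilton,
$$\sum_{i=0}^d\chi_io_{l+i}=\sum_{k=0}^d\nu_k\mathsf g_{l+k},\qquad\nu_k=\sum_{i=k}^d\chi_i\mu_{i-k}.$$
Since $\chi_d=1$, this triangular relation gives $\max_{i\le d}|\mu_i|\le C\max_k|\nu_k|$.

Use the identity for $l=0,d+1,2(d+1),\dots$. Let $\mathcal G$ be the matrix whose columns are the corresponding stacked vectors $(\mathsf g_l,\dots,\mathsf g_{l+d})$. Then
$$\max_{i\le d}|\mu_i|\le C\,s_{\min}(\mathcal G)^{-1}\max_l|o_l|.$$
Set $\omega=(1+|\mathcal G|)(1+s_{\min}(\mathcal G)^{-1})$. Since $o_l=H\Psi\Phi^lZ_t+\sum_{i\le l}\mu_i\mathsf g_{l-i}$, we obtain
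$$\max_{i\le d}|\mu_i|+\max_{l<d}|H\Psi\Phi^lZ_t|\le C\omega\max_l|o_l|.\tag{C.4}$$

The matrix $\mathcal G$ has i.i.d. standard Gaussian entries and at least 32 more columns than rows. Thus $s_{\min}(\mathcal G)^{-2}\le\operatorname{tr}(\mathcal G\mathcal G^\top)^{-1}$, which is a sum of inverse chi-square variables with at least 33 degrees of freedom. It follows that $\mathbb Es_{\min}(\mathcal G)^{-32}\le C$, and so $\mathbb E\omega^{16}\le C$.

*Step 3: from $\Phi$ to $F$.* Since $|\delta F|\le1/5$, the spectrum of $\Phi$ lies in $\{|y-1|\le1/4\}$. Let $\phi(y)=q(y^{1/q}-1)$, so that $\phi(\Phi)=\delta F$. For $k=1,2$ and $j<d$, the function
$$f(y)=\frac{\phi(y)^{j+k}}{(y-1)^k}$$
is holomorphic and bounded on $\{|y-1|\le1/2\}$, uniformly in $q$. It satisfies $(\delta F)^j=\Psi^kf(\Phi)$.

By Lemma B.1, $(\delta F)^j$ is therefore a bounded combination of the matrices $\Psi^k\Phi^l$, $l<d$. Use $k=1$ for $Z_t$ and $k=2$ for $\gamma_0$ and $D_h$. As $t=L\delta$, (C.4) gives $\langle H\rangle\le C\omega\max_l|o_l|$.

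Lemma B.1 also shows that $\Psi'$ is a bounded combination of the $(\delta F)^j$. Hence $a|H'|\le|\mu_0|+C\langle H\rangle$, which completes the proof. ∎

**Proposition C.1.** *Let $\hat{\mathcal E}=\|\hat A-A_h\|+|\hat D-D_h|$ be the error of the estimate computed in epoch $n$.*

*(i) If $\hat M$ is singular, then $\hat{\mathcal E}\le\Xi\omega\rho_n$ and $a_n\rho_n\le\Xi\omega\,(\eta/t^\kappa)^{1/2}$.*

*(ii) If $\hat M>0$, then $\hat{\mathcal E}\le\Xi\omega\,(\sqrt\eta/t+\sqrt{t_0})$.*

*Proof. Step 1: least squares.* By (4.1) and (C.1), the criterion (4.3) at $(A_h,D_h)$ is at most $\Xi\eta/t$. Put $H'=\hat D-D_h$ and $H=\hat A-A_h+H'\zeta_n$. Both matrices are bounded. Minimality gives
$$\max_l|H\bar Z_l+aH'\xi_l|\le\Xi\sqrt{\eta/t},\qquad|H'|\le\Xi\sqrt{t_0}.$$
By Lemma C.2,
$$\langle H\rangle+a|H'|\le\Xi\omega\sqrt{\eta/t}.\tag{C.5}$$
Note also that $\hat{\mathcal E}\le\|H\|+C|H'|$.

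*Step 2: proof of (ii).* We have $|Z_t-z_0-\gamma_0W_t^0|\le\Xi(t+\sqrt\eta)\le\Xi t$. So (C.5) gives
$$|H[z_0,\gamma_0]|\le\Xi\omega(\sqrt\eta/t+t).$$
The matrix $[z_0,\gamma_0]$ has rank $d$, and $t\le C\sqrt{t_0}$ by the choice of $n_*$. Together with the bound on $H'$, this proves (ii).

*Step 3: $\rho_n$ bounds the error.* Now $\hat M$ is singular, so $a>0$. Take $r$ with $s_r>0$. Let $\Pi$ project on the first $r$ left singular vectors of $\mathbf Z$. By (C.3) and (C.5),
$$|HF^i\Pi|\le s_r^{-1}|HF^i\mathbf Z|\le\Xi\omega\,s_r^{-1}t^{-i}\sqrt{\eta/t}.$$
If $g$ is a column of $[z_0,\gamma_0,D_h]$, then (B.1), (C.3) and (C.5) give
$$|HF^ig|\le Ct^{-i-1}|H|_{t,z_0}\le\Xi\omega\,a^{-1}t^{-i-1}\sqrt{\eta/t}.$$
Lemma B.2, feedback invariance and (C.5) now yield
$$\hat{\mathcal E}\le\frac{\Xi\omega\sqrt\eta}{t^{\,d-r+1/2}\min(s_r,a)}.$$
Optimizing over $r$ and using $\hat{\mathcal E}\le C$, we get $\hat{\mathcal E}\le\Xi\omega\rho_n$.

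*Step 4: $\rho_n$ is small.* Each model in $\mathcal K'$ has $r$ independent columns of weight at most $j$, for some $r,j\ge1$ with $j+2(d-r)\le\kappa$. These columns stay uniformly independent in a neighbourhood of the model. Cover $\mathcal K'$ by finitely many such neighbourhoods.

For small $h$, the pair $(A_h,D_h)$ then has $r$ columns of weight at most $j$, for some such $r,j$, which form a matrix with smallest singular value at least $c$. Every unit vector $x$ in their span satisfies $|x^\top|_{t,z_0}\ge ct^{(j-1)/2}$.

Apply (C.3) and Lemma C.2 with $H=x^\top$ and $H'=0$. We get
$$a\,t^{(j-1)/2}\le\Xi\omega\big(|x^\top\mathbf Z|+\sqrt\eta\big).$$
By the Courant–Fischer theorem, the same bound holds with $s_r$ in place of $|x^\top\mathbf Z|$. Multiplying by $t^{d-r+1/2}$ and using $t\le3$ gives
$$a\,t^{\kappa/2}\le\Xi\omega(g_n+\sqrt\eta).$$
Since $\rho_n\le2\sqrt\eta/(g_n+\sqrt\eta)$, this proves (i). ∎

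### C.4 Regret up to time $T$

Let $\mathcal E_n=\|A_{[n]}-A_h\|+|D_{[n]}-D_h|$.

Suppose first that $\hat M$ is singular, so that $\kappa\ge3$. Proposition C.1(i) gives
$$a_{n+1}^2\le2a_n\rho_n\le\Xi\omega_n(\eta/t_n^\kappa)^{1/2}.$$
The estimate of epoch $0$ is always accepted. If $k\le n$ is the last epoch whose estimate was accepted, then $a_{n+1}=2^{n-k}\rho_k$. Writing $\Xi_k$ for the factor of epoch $k$, we deduce
$$\mathcal E_{n+1}\le a_{n+1}\sum_{k\le n}2^{k-n}\,\Xi_k\omega_k.$$
The sum is bounded in $L^p$ for every $p<16$. By Hölder's inequality,
$$\|a_n^2+\mathcal E_n^2\|_{L^4}\le C\min\big(1,(\eta/t_n^\kappa)^{1/2}\big),\qquad1\le n\le n_*.$$

If instead $\hat M>0$, then $\kappa=2$ and $a_n=0$. Proposition C.1(ii) gives $\|\mathcal E_n^2\|_{L^4}\le C(\eta/t_n^2+t_0)$ for $1\le n\le n_*$.

In both cases, summing geometric series yields
$$\sum_{n<n_*}t_n\|a_n^2+\mathcal E_n^2\|_{L^4}\le C(t_0+\eta^{1/\kappa}),\qquad\|\mathcal E_{n_*}^2\|_{L^4}\le Ct_0.\tag{C.6}$$

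Let $\zeta_h=\zeta(A_h,D_h)=\zeta^*+O(h)$, and let $\underline s$ be the last sampling time not after $s$. During epoch $n$,
$$\begin{aligned}u_s-\zeta^*Z_s&=(\zeta_n-\zeta_h)Z_{\underline s}+a_n\xi_{n,l}+(\zeta_hZ_{\underline s}-\zeta^*Z_s),\\ \alpha^i_s-u_s-\theta^*Y^i_s&=(\tilde\theta-\theta^*)Y^i_{\underline s}+\theta^*(Y^i_{\underline s}-Y^i_s).\end{aligned}\tag{C.7}$$
The last term of each line has mean square $O(h)$. By (C.2) and Lemma B.3,
$$|(\zeta_n-\zeta_h)Z_{\underline s}|\le\Xi(\mathcal E_n+\sqrt\eta).$$
Phase 1 contributes at most $Ct_0$. With (C.1) and (C.6), the part of the integral (2.3) over $[0,T]$ is at most $C(t_0+\eta^{1/\kappa})$.

### C.5 Regret after time $T$

*Step 1: the supervisor.* During a stage, the sampled population satisfies
$$\mathbf X_{s+h}=\mathbf\Phi\mathbf X_s+\mathbf M_{s+h}-\mathbf M_s.$$
Here $\mathbf\Phi$ acts as $I+hF_Y$ on the deviations and as $I+hF_Z$ on the mean. The Gaussian random walk $\mathbf M$ does not depend on the gains, and $\mathbb E|\mathbf M_s|_N^2\le Cs$. Doob's inequality on unit intervals shows that
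$$\mathfrak m:=\sup_se^{-(\beta/2-c_0)s}|\mathbf M_s|_N\le\Xi.$$

The process $\mathbf X-\mathbf M$ solves the recursion with matrix $\mathbf\Phi$ and forcing term $(\mathbf\Phi-I)\mathbf M_s$, whose norm is at most $Ch|\mathbf M_s|_N$. If stage $k$ uses safe gains, (4.2) therefore gives
$$v_s\le C_0v_{T_k}+C_1\mathfrak m$$
throughout the stage. Such a stage never ends if $2^kt_0^{-1/2}\ge C_1\mathfrak m$.

The list $\mathcal L$ contains a safe pair, so there are at most $C+\log_2(1+\mathfrak m)$ stages. For all the gains used, $v_{s+h}\le C(v_s+\mathfrak m)$. Thus $v$ is at most $C(v_{T_k}+2^kt_0^{-1/2}+\mathfrak m)$ during stage $k$, including its endpoint. Iterating over the stages, we get
$$\sup_{s\ge T}v_s\le C(1+\mathfrak m)^C\big(v_T+t_0^{-1/2}+\mathfrak m\big)\le\Xi\,t_0^{-1/2}.\tag{C.8}$$
In particular the cost is finite, so (2.3) applies.

*Step 2: the learned gains are safe with high probability.* Let $H=\zeta_{n_*}-\zeta_h$, so that $\|H\|\le C\mathcal E_{n_*}$ by Lemma B.3. For a small constant $c_1$, put
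$$\Omega_1=\{\mathcal E_{n_*}+|\tilde\theta-\theta^*|\le c_1\}\in\mathcal F_T.$$
On $\Omega_1$, the matrix $F_Y$ has the required spectrum by continuity.

For $F_Z$, let $F^*=A_h+D_h\zeta_h$. Take $\lambda$ with $|\lambda|\le C_F$ and $\operatorname{Re}\lambda\ge\beta/2-3c_0$. By Lemma B.1 and (B.1),
$$|H(\lambda-F^*)^{-1}D_h|\le C\|H\|<1.$$
Therefore
$$\det(\lambda-F_Z)=\det(\lambda-F^*)\,\det\big(I-H(\lambda-F^*)^{-1}D_h\big)\ne0.$$
So the learned gains are safe on $\Omega_1$, and stage $0$ never ends on
$$\Omega_2=\Omega_1\cap\{C_1\mathfrak m\le t_0^{-1/2}\}.$$

By (C.1), (C.6) and Markov's inequality, $\mathbb P(\Omega_2^c)\le Ct_0^4$. By (C.8) and the Cauchy–Schwarz inequality, the regret incurred after $T$ on $\Omega_2^c$ is at most
$$Ct_0^{-1}\,\mathbb P(\Omega_2^c)^{1/2}+Ch\le Ct_0.$$
The term $Ch$ accounts for the noise between sampling times.

*Step 3: the good event.* On $\Omega_2$, the population coincides with the one that keeps the learned gains forever. It suffices to bound the regret of the latter on the larger event $\Omega_1$.

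On $\Omega_1$, (4.2) and (B.1) give
$$\|H(I+hF_Z)^{s/h}\|\le Ce^{(\beta/2-2c_0)s}\,\mathcal E_{n_*}.$$
Solve (4.1) from time $T$. Apply (C.2) to the term containing $Z_T$, and use the independence of the later noises. For sampling times $s\ge T$, this gives
$$\mathbb E\big[|HZ_s|^2\mid\mathcal F_T\big]\le\Xi\,e^{(\beta-4c_0)s}(\mathcal E_{n_*}^2+\eta),\qquad\mathbb E\big[|\mathbf X_s|_N^2\mid\mathcal F_T\big]\le\Xi\,e^{(\beta-4c_0)s}.$$
Insert these bounds in (C.7), which now has no exploration term, and integrate against $e^{-\beta s}$. By (C.1) and (C.6), the result is at most $C(t_0+\eta+h)\le Ct_0$.

Adding the contributions of Sections C.4 and C.5 gives $\operatorname{Reg}\le C(t_0+\eta^{1/\kappa})$. Since $t_0\le\sqrt\eta+Lh$ and $\kappa\ge2$, Theorem 4.1 follows. ∎
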